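\documentclass{article}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rg}{\rho_{\mathrm{glob}}}
\newcommand{\rl}{\rho_{\mathrm{loc}}}

\begin{document}
\title{Count-Based Semidefinite Relaxations Can Miss the Robust Exact Recovery Threshold of the General Stochastic Block Model by Any Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Semidefinite programs (SDPs) are valued in community detection for their robustness. Gaudio and Prongpaophan conjectured that asymmetry between communities can prevent every SDP from being optimal. We prove a version of this conjecture for corrupted graphs. In the stochastic block model with logarithmic degree, an adversary changes up to $\rho\log n$ edges at each vertex, apart from $o(n)$ outliers whose edges are arbitrary and whose labels need not be recovered. For any fixed, known community proportions and positive connectivity matrix, we determine the sharp threshold $\rho^\star$ for exact recovery and attain it in polynomial time. We then consider count-based relaxations, in which every labeling is feasible and is scored through the numbers of edges between its classes. For every $\varepsilon>0$, we construct a model in which a corruption with $\rho\le\varepsilon\rho^\star$ and no outliers prevents every such relaxation, of any size, from having the planted partition as its unique optimum. For two equal communities and objectives affine in the edge counts, a constant-factor gap persists in a range of asymmetric parameters, whereas in the symmetric assortative case an SDP attains $\rho^\star$. We do not address the conjecture for uncorrupted graphs.
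\end{abstract}

\section{Introduction}

In the Stochastic Block Model (SBM) \cite{HLL}, the vertices of a random graph are divided into $k$ hidden communities, and the probability of an edge depends only on the communities of its endpoints. Exact recovery is the task of finding the whole partition. It becomes possible at logarithmic degree, and Abbe and Sandon \cite{AS} located its threshold for arbitrary community proportions and edge probabilities.

Semidefinite relaxations reach this threshold when there is one edge probability inside communities and one between them. This was conjectured for two communities by Abbe, Bandeira, and Hall \cite{ABH}, proved by Hajek, Wu, and Xu \cite{HWXa}, and extended in \cite{HWXb,PW}. Faster methods reach the same threshold, so the main reason to prefer an SDP is its tolerance of changes to the graph, first observed by Feige and Kilian \cite{FK}.

Gaudio and Prongpaophan \cite{GP} studied two communities with different internal densities. They showed that the SDP of \cite{HWXa} can fail above the threshold, and explained why: the degree profiles of each community fill a \emph{cloud}, and the objective of the SDP commits it to one direction in which to separate the clouds. They conjectured that for some feasible parameters, every SDP fails. Their explanation also bears on robustness. A relaxation fixes one way of weighing edges, and an adversary can attack it from many directions. We therefore ask:
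\begin{center}
\emph{How much corruption can exact recovery withstand in a general SBM,\\ and can a relaxation withstand as much?}
\end{center}

We answer both questions for an adversary who may add or delete $\rho\log n$ edges at each vertex and introduce $o(n)$ outliers. The model parameters are fixed, positive, and known. Theorem \ref{thm:threshold} gives the critical value $\rho^\star$ for every such SBM, together with a polynomial-time algorithm that attains it. The formula combines distances between clouds with a transport cost between the model and itself.

Our negative results concern relaxations in which every labeling is feasible and is scored through its block edge counts. These include the SDPs of \cite{ABH,HWXa,HWXb,PW,GP}, their sum-of-squares strengthenings of any degree, and exact maximization of likelihood or modularity. As in \cite{GP}, success means that the planted partition is the unique optimum. Theorem \ref{thm:gap} shows that, with enough communities, all of these methods can fail at an arbitrarily small fraction of $\rho^\star$. Theorem \ref{thm:two} gives a gap in the two-community model of \cite{GP} itself, for affine objectives and a range of asymmetric parameters. Theorem \ref{thm:sym} shows that this gap is absent in the symmetric assortative model. The negative results need $\rho>0$, so they do not settle the conjecture of \cite{GP} as originally stated.

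\subsection{Further related work}

Particular SDPs are known to fail without strong assortativity \cite{AL} or with logarithmically many communities \cite{HWXc,GFL}. Perry and Wein \cite{PW} showed that an algorithm robust to monotone changes cannot reach the threshold of \cite{AS} in general. That obstruction applies to all algorithms, whereas ours separates a class of relaxations from an efficient algorithm facing the same adversary.

Cai and Li \cite{CL} obtained exact recovery in the presence of outliers, without sharp constants. Under edge or node corruptions, there are algorithms for partial recovery \cite{MMV}, weak recovery at the Kesten--Stigum threshold \cite{DdNS,MRW}, minimax error rates \cite{LM}, and nearly optimal accuracy \cite{HHMRS}. These works bound the total amount of corruption, so the adversary can destroy individual vertices and exact recovery is not the goal. A budget at every vertex is the notion of local resilience of Sudakov and Vu \cite{SV}; it also appears in robust matrix decomposition \cite{CSPW}.

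We take the cloud picture from \cite{DGMS,GP}. Our algorithm combines weak regularity \cite{FrK}, Scott's truncated energy for sparse graphs \cite{Scott}, the Alon--Naor algorithm \cite{AN}, a Scheff\'e-type tournament \cite{DL}, and local refinement as in \cite{AS,GFL}. Our transport cost is a variant of the Gromov--Wasserstein cost \cite{Memoli}. The example in Theorem \ref{thm:gap} rests on the $\ell_1$ length of electrical flows, a quantity studied in \cite{SRS}.

\paragraph*{Notation} We identify graphs with adjacency matrices. The sampled graph is $G$ and the observed graph is $A$. For a matrix $Z$ and sets $S,T$, let $Z(S,T)=\one_S^\top Z\one_T$. We write $\|Z\|$ for the operator norm and $\mathbf J$ for the all-ones matrix. Distances and neighborhoods in $\mathbb R^k$ are taken in $\ell_1$, and the distance between two labelings is the number of vertices on which they differ. Logarithms have base $e$. Implicit constants may depend on the model and on $\rho$. ``With high probability'' means with probability $1-o(1)$.

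\paragraph*{Organization} Section \ref{sec:model} states the model and the results. Section \ref{sec:threshold} establishes the threshold, Section \ref{sec:relax} treats relaxations, and Section \ref{sec:discussion} discusses what remains open.

\section{Model and Main Results}\label{sec:model}

Fix $k\ge2$, a probability vector $\pi$ with positive rational entries, and a symmetric $k\times k$ matrix $Q$ with positive entries. Let $n\to\infty$ with every $\pi_an$ an integer. A labeling $\tau:[n]\to[k]$ is \emph{admissible} if $|\tau^{-1}(a)|=\pi_an$ for all $a$. The planted labeling $\sigma$ is uniform among admissible labelings, and $C_a=\sigma^{-1}(a)$. Given $\sigma$, each pair $i\neq j$ is an edge of $G$ independently with probability
\[
P_{ij}=Q_{\sigma(i)\sigma(j)}\frac{\log n}{n}.
\]
We define $P_{ii}$ by the same formula.

\begin{definition}[Corruption]
A graph $A$ on $[n]$ is a \emph{$(\rho,m)$-corruption} of $G$, with outlier set $O$, if $|O|\le m$ and
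\begin{equation}\label{eq:budget}
\sum_{j\notin O}|A_{ij}-G_{ij}|+\sum_{j\in O}(A_{ij}+G_{ij})\le\rho\log n\qquad\text{for every }i\notin O.
\end{equation}
An estimator sees only $A$. It achieves \emph{exact recovery} if its output induces the same partition of $[n]\setminus O$ as $\sigma$.
\end{definition}

In words, the adversary replaces the vertices of $O$ by new ones, and every other vertex (an \emph{inlier}) loses or gains at most $\rho\log n$ neighbors in total. The adversary knows $\sigma$ and $G$. When $m=0$, the condition says that the changed pairs form a graph of maximum degree at most $\rho\log n$.

\begin{definition}[Degree Profile and Cloud]
The degree profile of $i$ in a graph $A$ under a labeling $\tau$ is $d_i^{A,\tau}=\big(A(\{i\},\tau^{-1}(c))/\log n\big)_{c\in[k]}$. Community $a$ has center $\bar d_a=(\pi_cQ_{ac})_{c\in[k]}$ and cloud
\[
\K_a=\{x\in\mathbb R_{\ge0}^k: I_a(x)\le1\},\qquad I_a(x)=\sum_c\Big(x_c\log\frac{x_c}{\bar d_{ac}}-x_c+\bar d_{ac}\Big).
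\]
\end{definition}

Clouds are compact and convex. Since $I_a(x)\ge\sum_c(\sqrt{x_c}-\sqrt{\bar d_{ac}})^2$, Cauchy--Schwarz gives
\begin{equation}\label{eq:radius}
\|x-\bar d_a\|_1\le1+2\sqrt{\|\bar d_a\|_1}\qquad\text{for all }x\in\K_a.
\end{equation}

A \emph{coupling} is a nonnegative $k\times k$ matrix $R$ whose row sums and column sums both equal $\pi$. It describes the overlap of two labelings. Its cost is
\[
\Gamma(R)=\max_{(a,b):\,R_{ab}>0}\ \sum_{c,d}R_{cd}\,|Q_{ac}-Q_{bd}|.
\]
Let $\mathcal S$ be the set of permutations $\varphi$ of $[k]$ that preserve $\pi$. For $\varphi\in\mathcal S$, let $R^\varphi$ be the coupling with $R^\varphi_{a,\varphi(a)}=\pi_a$, let $Q^\varphi_{ac}=Q_{\varphi(a)\varphi(c)}$, and let $\K_a^\varphi$ be the clouds of the model $(\pi,Q^\varphi)$. Define
\begin{equation}\label{eq:rhostar}
\begin{gathered}
\rg=\frac12\inf_{R\notin\{R^\varphi:\,\varphi\in\mathcal S\}}\Gamma(R),\qquad
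\rl=\frac12\min_{\varphi\in\mathcal S,\ a\ne b}\max\big\{\Gamma(R^\varphi),\ \dist(\K_a,\K_b^\varphi)\big\},\\
\rho^\star=\min\{\rg,\rl\}.
\end{gathered}
\end{equation}

\begin{theorem}\label{thm:threshold}
Fix $\pi$, $Q$, and $\rho\ge0$.
\begin{enumerate}
\item[(a)] If $\rho<\rho^\star$, there are $\delta>0$ and a polynomial-time algorithm, both depending on $(\pi,Q,\rho)$, such that with high probability the algorithm achieves exact recovery from every $(\rho,\delta n)$-corruption of $G$.
\item[(b)] If $\rho>\rho^\star$, there is a randomized $(\rho,n/\sqrt{\log n})$-corruption on which every estimator fails with probability at least $1/2-o(1)$.
\end{enumerate}
\end{theorem}

We have $\rho^\star>0$ exactly when the clouds are pairwise disjoint, which is the strict Chernoff--Hellinger condition of \cite{AS}. Indeed, $\Gamma(R^\varphi)=0$ forces $Q^\varphi=Q$, and any other coupling has two positive entries $R_{ab},R_{a'b}$ in one column, so that $2\Gamma(R)\ge\|\bar d_a-\bar d_{a'}\|_1$.

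We next specify the relaxations. Let $N(A,\tau)$ be the array of \emph{block counts}: $N_{ab}(A,\tau)$ is the number of edges of $A$ whose endpoints have labels $a$ and $b$ under $\tau$.

\begin{definition}[Count-Based Relaxation]\label{def:relax}
A \emph{relaxation} is a maximization problem with a feasible point $X_\tau$ for every admissible labeling $\tau$, where different partitions give different points. It \emph{succeeds} if its unique optimum is $X_\tau$ for some $\tau$ inducing the planted partition. It is \emph{count-based} if its objective at $X_\tau$ has the form $\Phi(A,N(A,\tau))$. It is \emph{affine} if this value is $c(A)+\sum_{a\le b}W_{ab}N_{ab}(A,\tau)$, with $W$ independent of $A$.
\end{definition}

There is no restriction on size, and $\Phi$ and $W$ may depend on $n$, $\pi$, $Q$, and $\rho$. If the objective at $X_\tau$ is an affine function of $A$ and is invariant under renaming the vertices, then the relaxation is affine in this sense. This is because renamings act transitively on admissible labelings, and those fixing $\tau$ act transitively on the pairs in each block.

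\begin{theorem}\label{thm:gap}
For every $\varepsilon\in(0,1)$ there are a model $(k,\pi,Q)$ and a budget $0<\rho\le\varepsilon\rho^\star$ with the following property. With high probability, there are a $(\rho,0)$-corruption $A$ of $G$, made only by adding edges, and an admissible labeling $\tau$ such that
\[
N(A,\tau)=N(A,\sigma),
\]
although $\tau$ agrees with $\sigma$ on at most $\varepsilon n$ vertices under every permutation of the labels. In particular, every count-based relaxation fails on $A$.
\end{theorem}

The model of \cite{GP} has $\pi=(\frac12,\frac12)$, $Q_{11}=\alpha_1$, $Q_{22}=\alpha_2$, and $Q_{12}=\beta$. Write $u=\alpha_1-\beta$ and $v=\alpha_2-\beta$, and assume $u\ge v>0$. The coupling with off-diagonal entries $t/2$, for $0<t<1$, has cost $\max\{tu,(u+v)/2-tv\}$. This is smallest at $t=1/2$, so $\rg=u/4$. Exchanging the two labels has cost $(u-v)/2$. The distance from $\K_a$ to its mirror image in the diagonal is $2\mu_a$, where $\mu_1=\min_{\K_1}(x_1-x_2)_+$ and $\mu_2=\min_{\K_2}(x_2-x_1)_+$. Hence
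\begin{equation}\label{eq:two}
\rho^\star=\min\Big\{\frac u4,\ \frac{\dist(\K_1,\K_2)}2,\ \max\Big\{\frac{u-v}4,\ \min\{\mu_1,\mu_2\}\Big\}\Big\}.
\end{equation}

\begin{theorem}\label{thm:two}
In the model with two equal communities, suppose $0<v<2u/3$ and $\alpha_2\ge u/2$. Let $t_0$ be the positive root of $2t^2+(3u-5v)t-3(u^2-v^2)$, and let $\rho_1=\max\{t_0,u-v\}/4$. Then $\rho_1<u/4$, and the following hold.
\begin{enumerate}
\item[(a)] For every $\rho>\rho_1$ and every affine relaxation, with high probability there is a $(\rho,0)$-corruption on which the relaxation fails.
\item[(b)] Suppose $(\alpha_1,\alpha_2,\beta)$ has been scaled by a sufficiently large constant. For every $\rho<u/4$, a polynomial-time algorithm achieves exact recovery from all $(\rho,0)$-corruptions with high probability. If also $v>u/2$, then $\rho^\star=u/4$.
\end{enumerate}
\end{theorem}

For example, if $(\alpha_1,\alpha_2,\beta)=(7s,3s,2s)$ with $s\ge250$ and there are no outliers, then affine relaxations fail for $\rho>s$, while efficient recovery is possible for $\rho<5s/4$.

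For the symmetric case $\alpha_1=\alpha_2=\alpha$, write the labels as $\sigma_i=\pm1$ and set $\lambda=(\alpha+\beta)\log n/(2n)$. We use a penalized form of the SDP of \cite{HWXa}, with triangle inequalities:
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\max_X&\langle A-\lambda\mathbf J,X\rangle\\
\text{subject to}&X\succeq0,\quad X_{ii}=1\quad\forall i,\\
&s_1s_2X_{ij}+s_2s_3X_{j\ell}+s_1s_3X_{i\ell}\ge-1\quad\forall i,j,\ell,\ \forall s\in\{\pm1\}^3.
\end{array}
\end{equation}

\begin{theorem}\label{thm:sym}
In the model with two equal communities, let $\alpha_1=\alpha_2>\beta$ and $\rho<\rho^\star$. There is $\delta>0$ such that, with high probability, for every $(\rho,\delta n)$-corruption, every optimum of \eqref{eq:sdp} satisfies $X_{ij}=\sigma_i\sigma_j$ for all $i,j\notin O$.
\end{theorem}

\section{Proof of Theorem \ref{thm:threshold}}\label{sec:threshold}

\subsection{Proof Overview}

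If two samples differ in fewer than $2\rho\log n$ pairs at each vertex, the adversary can present a graph halfway between them. For labelings with overlap $R$, the difference at a typical vertex can be held to about $\Gamma(R)\log n$. This explains $\rg$. Below $\rg$, the partition can be found approximately, but the adversary may still hide which part plays which role in $Q$. A vertex must then be classified under all plausible assignments of roles at once. This explains the permutation in $\rl$.

The algorithm has to cope with changes to a constant fraction of the edges, enough to alter the leading eigenvectors. It first computes a regularity partition of $A$. If a cell mixed two communities, the adversary would have erased the difference between their centers, which is too expensive. Labeling the cells in all possible ways therefore gives a list of constant length containing an approximation to $\sigma$. Pairwise tests remove the wrong partitions from the list, and local refinement corrects the remaining errors.

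\subsection{Main Proof}

We begin with the properties of $G$ that we use. Let $Q_{\max}$ be the largest entry of $Q$.

\begin{lemma}\label{lem:typical}
There is $C=C(Q)$ such that, for every fixed $\eta>0$, the following hold with high probability.
\begin{enumerate}
\item[(i)] $\|G-P\|\le C\sqrt{\log n}$, and all degrees of $G$ are at most $C\log n$.
\item[(ii)] $\dist(d_i^{G,\sigma},\K_{\sigma(i)})\le\eta$ for every $i$.
\item[(iii)] For every set $M$ with $|M|\le\eta n/(2Q_{\max})$, at most $|M|/5$ vertices have more than $\eta\log n$ $G$-neighbors in $M$.
\end{enumerate}
\end{lemma}

On this event, a vertex whose degree in $A$ exceeds $C'\log n$, where $C'=C+\rho$, is an outlier. Deleting its edges preserves \eqref{eq:budget}. Our algorithms do this first, so we may assume that $A$ has maximum degree at most $C'\log n$.

Given a partition of $[n]$ into cells and a number $\Lambda$, call an ordered pair of cells $(S,T)$ \emph{heavy} if $A(S,T)>\Lambda|S||T|\log n/n$. Let $A'$ be $A$ with all heavy pairs set to zero, and let $\bar A'$ be obtained by averaging $A'$ over each pair of cells.

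\begin{lemma}\label{lem:regular}
Fix $\varepsilon\in(0,1)$ and $\Lambda\ge1$. In polynomial time one can find a partition, with a number of cells bounded in terms of $\varepsilon,\Lambda,C'$, such that $|(A'-\bar A')(S,T)|\le\varepsilon n\log n$ for all $S,T\subseteq[n]$.
\end{lemma}

In the next two lemmas, the guarantees hold for large $n$ on the event of Lemma \ref{lem:typical}(i), for every $(\rho,\delta n)$-corruption.

\begin{lemma}\label{lem:list}
Suppose $\|\bar d_a-\bar d_b\|_1>2\rho$ for all $a\ne b$. For every $\zeta>0$ there is $\delta>0$ such that one can compute, in polynomial time, a list of $O(1)$ labelings of which one is within $\zeta n$ of $\sigma$.
\end{lemma}

\begin{lemma}\label{lem:select}
Suppose in addition that $\rho<\rg$. For every $\gamma>0$ there is $\delta>0$ such that one can compute, in polynomial time, a list $\mathcal L$ of $O(1)$ labelings with two properties. Some member is within $\gamma n$ of $\sigma$. Every member is within $\gamma n$ of $\varphi\circ\sigma$ for some $\varphi\in\mathcal S$ with $\Gamma(R^\varphi)\le2\rho$.
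\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(a)]
Choose $\eta>0$ with $2\rho+7\eta<2\rho^\star$, and let $\gamma=\min\{\eta/(4Q_{\max}),\min_a\pi_a/8\}$. Taking $\varphi=\mathrm{id}$ in \eqref{eq:rhostar} shows that the centers are more than $2\rho$ apart, so Lemma \ref{lem:select} applies.

Pick any $\tau_0\in\mathcal L$. For each $\tau\in\mathcal L$, match every class of $\tau_0$ to the class of $\tau$ that it overlaps most. This transfers $Q$ to a connectivity matrix on the classes of $\tau_0$. The algorithm uses only these matrices, so in the analysis we may name each class of $\tau_0$ after the community that it approximates. Then $\tau_0$ is within $\gamma n$ of $\sigma$, and the matrices are $Q^\varphi$ for $\varphi$ in a set $\Psi$. This set contains the identity, and $\Gamma(R^\varphi)\le2\rho$ for all $\varphi\in\Psi$. By the definition of $\rl$,
\begin{equation}\label{eq:separated}
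\dist(\K_a,\K_b^\varphi)>2\rho+7\eta\qquad\text{for all }a\ne b\text{ and }\varphi\in\Psi.
\end{equation}

For each $b$ and $\varphi$, fix a rational polytope $Z_b^\varphi$ that contains the $(\rho+3\eta)$-neighborhood of $\K_b^\varphi$ and lies in its $(\rho+4\eta)$-neighborhood. Say that $i$ \emph{fits} $b$ under $\tau$ if $d_i^{A,\tau}\in Z_b^\varphi$ for some $\varphi\in\Psi$. Obtain $\tau_{t+1}$ from $\tau_t$ by giving every vertex a label that it fits under $\tau_t$, if there is one, and otherwise leaving its label unchanged.

For any labeling $\tau$, let $M$ be the set of inliers on which $\tau$ and $\sigma$ differ. For every inlier $i$,
\begin{equation}\label{eq:stable}
\|d_i^{A,\tau}-d_i^{G,\sigma}\|_1\le\rho+\frac{2\,G(\{i\},M)}{\log n}.
\end{equation}
Indeed, each term counted in \eqref{eq:budget} changes one neighbor count by one, and each unchanged edge to $M$ moves one unit between two counts.

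If $G(\{i\},M)\le\eta\log n$, then \eqref{eq:stable} and Lemma \ref{lem:typical}(ii) place $d_i^{A,\tau}$ within $\rho+3\eta$ of $\K_{\sigma(i)}$. Thus $i$ fits $\sigma(i)$, and by \eqref{eq:separated} it fits no other label. By Lemma \ref{lem:typical}(iii), each round divides the number of mislabeled inliers by at least $5$. None remain after $\lceil\log n\rceil$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(b)]
We couple two samples $(\sigma,G)$ and $(\tau,G')$ of the model so that, with high probability, they have a common corruption. We fix $\sigma$ and $\tau$ during the construction. Renaming the vertices uniformly at random at the end makes each labeling uniform. One of the following cases applies.

\emph{Global case: $\rho>\rg$.} Take a coupling $R$, not of the form $R^\varphi$, with $\Gamma(R)<2\rho$. By integrality of network flows, the entries of $nR$ can be rounded up or down while preserving the row and column sums. Let $\sigma,\tau$ have the resulting overlap counts, and put $W=\emptyset$.

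\emph{Local case: $\rho>\rl$.} Take $R=R^\varphi$, labels $a\ne b$, and points $x\in\K_a$, $y\in\K_b^\varphi$ with $\Gamma(R)<2\rho$ and $\|x-y\|_1<2\rho$. Moving $x$ and $y$ slightly towards their centers, we may assume that both rate functions are strictly below $1$ there. Fix $\sigma$ and sets $U\subset C_a$, $U'\subset C_b$ of size $\lfloor n/\log^2n\rfloor$. Obtain $\tau$ from $\sigma$ by exchanging the labels of $U$ and $U'$ and then applying $\varphi$. Put $W=U\cup U'$.

Choose $\eta>0$ so that $\Gamma(R)$, and in the local case also $\|x-y\|_1$, is less than $2\rho-10\eta$. Let $V_0=[n]\setminus W$.

\emph{Pairs inside $V_0$.} Generate $G_{ij}$ and $G'_{ij}$ from a common uniform random variable, independently over pairs. They disagree with probability $|Q_{\sigma(i)\sigma(j)}-Q_{\tau(i)\tau(j)}|\log n/n$. Every $i\in V_0$ has $R_{\sigma(i)\tau(i)}>0$, so its expected number of disagreements inside $V_0$ is at most $(\Gamma(R)+o(1))\log n$. Let $O_0$ consist of the vertices with more than $(\Gamma(R)+\eta)\log n$ such disagreements. By Chebyshev's inequality $\mathbb E|O_0|=O(n/\log n)$, so $|O_0|\le n/(4\sqrt{\log n})$ with high probability.

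Starting from $O_0$, repeatedly add any vertex of $V_0$ that has more than $\eta\log n$ neighbors in the current set, in $G$ or in $G'$. Call the result $O_1$. It depends only on pairs inside $V_0$. With high probability $|O_1|\le2|O_0|$, since otherwise the set reached at size $2|O_0|$ would violate Lemma \ref{lem:typical}(iii) for $G$ or for $G'$.

\emph{Pairs meeting $W$, in the local case.} Consider $i\in U$. By \eqref{eq:point} below, there is $c_0>0$ such that, with probability at least $n^{-1+c_0}$, the vertex $i$ has exactly $\lfloor x_c\log n\rfloor$ $G$-neighbors in $C_c\cap V_0$ for every $c$. The same holds for $G'$ and $y$. Given these counts, the neighborhoods are uniform.

We may therefore couple the two neighborhoods of $i$ in $V_0$ as follows, independently for each $i\in U$. With probability $n^{-1+c_0}$, call $i$ \emph{special}, and for each $c$ draw two nested uniform subsets of $C_c\cap V_0$ with the two prescribed sizes. Otherwise, draw from the two residual distributions. Sample all remaining pairs independently in the two graphs.

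With high probability some vertex is special; let $i^\star$ be the first. It has at most $\|x-y\|_1\log n+k$ disagreements in $V_0$. Its neighborhoods are independent of $O_1$, so by Markov's inequality each contains at most $\eta\log n$ vertices of $O_1$ with high probability. Also, the expected number of neighbors of a vertex in $W$ is $O(1/\log n)$. By a Chernoff bound and a union bound, with high probability no vertex has more than $\eta\log n$ neighbors in $W$ in either graph.

\emph{The common corruption.} Let $O=O_1$ in the global case and $O=(O_1\cup W)\setminus\{i^\star\}$ in the local case. With high probability $|O|\le n/\sqrt{\log n}$, and each inlier has at most $(2\rho-8\eta)\log n$ disagreements with inliers and at most $2\eta\log n$ neighbors in $O$ in either graph.

The edges of any graph can be split into two classes so that a vertex of degree $d$ meets at most $d/2+1$ edges of each. To see this, join a new vertex to all vertices of odd degree and alternate classes along Euler tours, starting at the new vertex in its component. Split the disagreements between inliers in this way. Let $A$ follow $G$ on the first class, follow $G'$ on the second, and agree with both on all other inlier pairs. Give the outliers no edges. Then $A$ satisfies \eqref{eq:budget} for both $G$ and $G'$.

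The labelings $\sigma$ and $\tau$ induce different partitions of $[n]\setminus O$. In the global case this is because $R$ has two positive entries in some column, and in the local case because $i^\star$ changes community. No output is correct for both samples. The adversary, given a sample, treats it as the first or the second with equal probability and draws $(A,O)$ from the conditional law, leaving the graph unchanged if the result is not a valid corruption. Every estimator then fails with probability at least $1/2-o(1)$.
\end{proof}

\subsection{Proofs of Helper Lemmas}

\begin{proof}[Proof of Lemma \ref{lem:typical}]
A graph with independent edges, each of probability $O(\log n/n)$, is within $O(\sqrt{\log n})$ of its expectation in operator norm with high probability \cite[Theorem 5.2]{LR}. The diagonal of $P$ is negligible. Together with a Chernoff bound for the degrees, this gives (i).

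Let $\xi_c$ be independent binomial variables with $(\pi_c+o(1))n$ trials and success probability $Q_{ac}\log n/n$. By Stirling's formula, uniformly for $x\ge0$ in a bounded set,
\begin{equation}\label{eq:point}
\mathbb P\big(\xi_c=\lfloor x_c\log n\rfloor\text{ for all }c\big)=n^{-I_a(x)+o(1)}.
\end{equation}
On the points of $[0,C]^k$ at distance at least $\eta$ from $\K_a$, the function $I_a$ is bounded below by a constant greater than $1$. A union bound over $n$ vertices and $O(\log^kn)$ profiles gives (ii).

For (iii), every entry of $P\one_M$ is at most $(\eta/2)\log n$, and $\|(G-P)\one_M\|_2^2\le C^2|M|\log n$. So at most $4C^2|M|/(\eta^2\log n)$ entries of $G\one_M$ exceed $\eta\log n$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Alon and Naor \cite{AN} give an absolute constant $\kappa\in(0,1)$ and a deterministic polynomial-time algorithm which, for any matrix $Z$, finds $S,T$ with $|Z(S,T)|\ge\kappa\max_{S',T'}|Z(S',T')|$. Start with a single cell, and apply this algorithm to $Z=A'-\bar A'$. If $|Z(S,T)|<\kappa\varepsilon n\log n$, stop; the conclusion holds. Otherwise, refine the partition by $S$ and $T$ and repeat. Each step multiplies the number of cells by at most $4$, so it suffices to bound the number of steps.

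Let $B$ be the average of $(n/\log n)A$ over pairs of cells, and let $B^{\mathrm{new}}$ be the same average after a step. Following \cite{Scott}, use the convex function $\psi(x)=x^2-(x-2\Lambda)_+^2$, and define the energy as the mean of $\psi(B_{ij})$. Since $0\le\psi(x)\le4\Lambda x$ for $x\ge0$, the energy lies in $[0,4\Lambda C']$. For $0\le x\le\Lambda$ and $y\ge0$,
\[
\psi(y)-\psi(x)-\psi'(x)(y-x)=(y-x)^2-(y-2\Lambda)_+^2\ge h(|y-x|),
\]
where $h(t)=t^2-(t-\Lambda)_+^2$ is convex and increasing on $[0,\infty)$. For $x>\Lambda$, the left side is nonnegative.

Put $x=B_{ij}$ and $y=B^{\mathrm{new}}_{ij}$ and average over $i,j$. The linear term vanishes. Since $S$ and $T$ are unions of new cells, the mean of $|B^{\mathrm{new}}_{ij}-B_{ij}|\,\one\{B_{ij}\le\Lambda\}$ is at least $\kappa\varepsilon$. By Jensen's inequality, the energy grows by at least $h(\kappa\varepsilon)=(\kappa\varepsilon)^2$. There are therefore at most $4\Lambda C'/(\kappa\varepsilon)^2$ steps.
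\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:list}]
Apply Lemma \ref{lem:regular} and list all labelings that are constant on cells. Heavy pairs cover at most $C'n^2/\Lambda$ matrix entries. There are boundedly many of them, so by Lemma \ref{lem:typical}(i) the sum of $G$ over heavy pairs is at most $(Q_{\max}C'/\Lambda+o(1))n\log n$.

Fix $a\ne b$. In each cell $S$, choose subsets of $S\cap C_a$ and of $S\cap C_b$, both of size $\min\{|S\cap C_a|,|S\cap C_b|\}$. Let $U\subseteq C_a$ and $U'\subseteq C_b$ be their unions over cells. Then $\bar A'(U,C_c)=\bar A'(U',C_c)$ for every $c$, so
\[
\sum_c|A'(U,C_c)-A'(U',C_c)|\le2k\varepsilon n\log n.
\]
On the other hand, Lemma \ref{lem:typical}(i) gives
\[
\sum_c|G(U,C_c)-G(U',C_c)|=|U|\,\|\bar d_a-\bar d_b\|_1\log n+o(n\log n).
\]
We have $|A'-G|=G$ on heavy pairs and $|A'-G|=|A-G|$ elsewhere. The rows of $|A-G|$ sum to at most $\rho\log n$ for inliers and to $O(\log n)$ for outliers. Comparing the two displays yields
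\[
|U|\big(\|\bar d_a-\bar d_b\|_1-2\rho\big)\le O(\varepsilon+1/\Lambda+\delta)\,n+o(n).
\]
Give each cell its most common true label. The number of errors is at most the sum of $|U|$ over all pairs $a<b$. This is at most $\zeta n$ when $\varepsilon$, $1/\Lambda$, and $\delta$ are small.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:select}]
Fix a small $\xi>0$, and start from the list of Lemma \ref{lem:list}. For two members $\tau,\tau'$, let $V_{ab}=\{i:\tau(i)=a,\ \tau'(i)=b\}$. Say that $\tau$ \emph{passes against} $\tau'$ if, for all $a,b$,
\begin{equation}\label{eq:test}
\sum_{c,d}\Big|A(V_{ab},V_{cd})-|V_{ab}||V_{cd}|\,Q_{ac}\frac{\log n}n\Big|\le\big(\rho|V_{ab}|+\xi n\big)\log n.
\end{equation}
Let $\mathcal L$ consist of the members that pass against every member and whose class sizes are within $\xi n$ of $\pi n$.

Let $\tilde\sigma$ be a member within $\zeta n$ of $\sigma$, and consider \eqref{eq:test} for $\tau=\tilde\sigma$. Replacing $A$ by $G$ changes the left side by at most $(\rho|V_{ab}|+O(\delta n))\log n$. Replacing $G$ by $P$ changes it by $o(n\log n)$, and what remains is $O(\zeta n\log n)$. So $\tilde\sigma\in\mathcal L$ if $\zeta$ and $\delta$ are small compared with $\xi$.

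Now let $\tau\in\mathcal L$, and let $R_{ab}$ be the fraction of vertices with $\tilde\sigma(i)=a$ and $\tau(i)=b$. The two labelings pass against each other, so the triangle inequality gives
\[
R_{ab}\Big(\sum_{c,d}R_{cd}|Q_{ac}-Q_{bd}|-2\rho\Big)\le2\xi\qquad\text{for all }a,b.
\]
The row and column sums of $R$ are within $\xi$ of $\pi$. As $\xi\to0$, any limit of such matrices is a coupling of cost at most $2\rho<2\rg$, and is therefore some $R^\varphi$ with $\Gamma(R^\varphi)\le2\rho$. By compactness, we can choose $\xi$, depending only on $(\pi,Q,\rho,\gamma)$, so that $\tau$ is within $\gamma n/2$ of $\varphi\circ\tilde\sigma$ for such a $\varphi$. Taking $\zeta\le\gamma/2$ completes the proof.
\end{proof}

\section{Proofs of Theorems \ref{thm:gap}, \ref{thm:two}, and \ref{thm:sym}}\label{sec:relax}

\subsection{Proof Overview}

For Theorem \ref{thm:gap}, we place a community at each node of a graph $H$, and form a false labeling by exchanging vertices between adjacent communities. The block counts then change by the Laplacian of $H$ applied to the centers. The adversary needs to cancel only this Laplacian, whereas fooling the algorithm of Theorem \ref{thm:threshold} requires bridging the distance between two centers. We choose the centers so that their differences are electrical flows in $H$. Their Laplacian is then the incidence matrix of $H$, which is cheap to cancel, while their distances grow with the girth.

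For Theorem \ref{thm:two}, an affine objective has essentially one free parameter, the ratio of the weights on the two communities. One attack forces this ratio to be large and another forces it to be small. For Theorem \ref{thm:sym}, the triangle inequalities let us charge each corrupted pair to its two endpoints separately.

\subsection{Main Proofs}

For every prime $r$ and odd $j\ge3$, Lazebnik and Ustimenko \cite{LU} construct an $r$-regular, edge-transitive graph on $2r^j$ vertices with girth at least $j+5$. Taking a component, we obtain for every prime $r\ge3$ and every $g$ a connected, $r$-regular, edge-transitive graph $H=(V_H,E_H)$ of girth at least $g$. Orient each edge $e$ from $e^-$ to $e^+$. Let $B$ be the $E_H\times V_H$ incidence matrix, whose row $e$ is $\one_{e^+}-\one_{e^-}$. Let $L=B^\top B$ be the Laplacian, let $L^\dagger$ be its pseudoinverse, and put $F=L^\dagger B^\top$.

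\begin{lemma}\label{lem:flow}
We have $LF=B^\top$, and any two rows of $F$ with indices $x\neq y$ satisfy $\|F_x-F_y\|_1\ge g/6$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Choose a prime $r\ge\max\{3,2/\varepsilon\}$ and take $H$ as above with $g\ge26r/\varepsilon$.

\emph{The model.} There is one community for each $x\in V_H$ and one for each $e\in E_H$. Set $\pi_x=r(r+1)\theta$ and $\pi_e=\theta$, where $\theta$ makes the sum equal to $1$. Fix $M>\max_{x,e}|F_{xe}|$ and define a symmetric matrix $Q^0$ by
\[
Q^0_{xy}=1\quad(x,y\in V_H),\qquad Q^0_{xe}=\frac{M+F_{xe}}\theta,\qquad Q^0_{ef}=1\quad(e\ne f\in E_H).
\]
Choose the entries $Q^0_{ee}$ so that the mean degree $\sum_c\pi_cQ^0_{ec}$ of each community $e\in E_H$ differs by at least $g$ from that of every other community. Let $Q=sQ^0$ for a large constant $s$.

\emph{The threshold is large.} Suppose a coupling $R$ has $\Gamma(R)<sg/6$. If $R_{ab}>0$, then $\Gamma(R)$ is at least the difference between the mean degrees of $a$ and $b$. Hence $R_{ee}=\theta$ for every $e\in E_H$. If $R_{xy}>0$ for distinct $x,y\in V_H$, then
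\[
\Gamma(R)\ge\sum_e\theta\,|Q_{xe}-Q_{ye}|=s\|F_x-F_y\|_1\ge sg/6,
\]
a contradiction. So every coupling other than $R^{\mathrm{id}}$ has cost at least $sg/6$. The same two estimates show that all centers are at least $sg/6$ apart. By \eqref{eq:radius}, the clouds have radius $O(\sqrt s)$ as $s\to\infty$. Therefore $\rho^\star\ge sg/13$ for large $s$. Fix such an $s$ and put $\rho=2rs\le\varepsilon\rho^\star$.

\emph{The false labeling.} Independently of the edges of $G$, split each $C_x$ into $r+1$ parts $C_{x\to y}$ of size $r\theta n$, where $y$ ranges over $x$ and its neighbors in $H$. Let $\tau=y$ on $C_{x\to y}$, and let $\tau=e$ on $C_e$. Then $\tau$ is admissible. Each class of $\tau$ contains at most a $1/(r+1)$ fraction of each $C_x$, and the sets $C_e$ together have at most $n/(2(r+1))$ vertices. Under any permutation of labels, $\tau$ thus agrees with $\sigma$ on at most $3n/(2(r+1))\le\varepsilon n$ vertices.

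\emph{Matching the counts approximately.} Write $\Delta(A)=N(A,\tau)-N(A,\sigma)$. We always have $\Delta_{ef}=0$ for $e,f\in E_H$. For $x,y\in V_H$ we have $\mathbb E\Delta_{xy}(G)=0$, since $Q$ is constant on these blocks. For the remaining blocks, Lemma \ref{lem:flow} gives
\[
\mathbb E\Delta_{xe}(G)=sr\theta n\log n\sum_{y\sim x}(F_{ye}-F_{xe})=-sr\theta n\log n\cdot B_{ex}.
\]
For each $e$, fix a bipartite graph between $C_{e^-\to e^+}$ and $C_e$ with degree $\lceil s\log n\rceil$ on the first side and $r\lceil s\log n\rceil$ on the second. Fix $\lfloor sr\theta n\log n\rfloor$ of its edges and add them to $G$. Each new edge raises $\Delta_{e^+e}$ by one and lowers $\Delta_{e^-e}$ by one, which cancels the expectation above. The expected number of these edges already present in $G$ is $O(\log^2n)$, and each block count of $G$ has variance $O(n\log n)$. With high probability, all entries of $\Delta$ are now at most $n^{2/3}$ in absolute value.

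\emph{Matching the counts exactly.} The two labelings have the same classes $C_e$. Hence $\sum_x\Delta_{xe}=0$ for each $e$, and the entries $\Delta_{xy}$ sum to zero over unordered pairs from $V_H$, including $x=y$. Let $x\sim y$ and let $c$ be any label. Adding an edge between $C_{x\to y}$ and a vertex with $\sigma=\tau=c$ lowers $\Delta_{xc}$ by one and raises $\Delta_{yc}$ by one. Since $H$ is connected, $O(n^{2/3})$ such moves bring $\Delta$ to zero. All the sets involved have linear size and all degrees are $O(\log n)$, so the new edges can be chosen greedily to form a matching.

The resulting graph $A$ has $N(A,\tau)=N(A,\sigma)$. Each vertex has gained at most $r\lceil s\log n\rceil+1\le\rho\log n$ edges. For every $\varphi\in\mathcal S$, a count-based objective takes the same value at $X_{\varphi\circ\sigma}$ and at $X_{\varphi\circ\tau}$, so the relaxation fails.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
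Let $q(t)=2t^2+(3u-5v)t-3(u^2-v^2)$. Since $q(v)=3u(v-u)<0$ and $q(u)=(2u-3v)(u-v)>0$, we have $v<t_0<u$. In particular $\rho_1<u/4$.

(a) Choose $\rho'$ with $\rho_1<\rho'<\min\{\rho,u/4\}$, and let $t=4\rho'$. The total number of edges does not depend on $\tau$. So we may take the objective at $X_\tau$ to be $w_1N_{11}+w_2N_{22}$, and after exchanging the names of the labels in the relaxation if necessary, $w_1\ge w_2$. If $w=0$, all labelings tie. Otherwise normalize $|w_1|+|w_2|=1$. The better of the two labelings of a bisection gives weight $w_1$ to the side with more edges. Define
\[
f_1(w)=(t-v)w_1-uw_2,\qquad f_2(w)=(2t+v-3u)w_1+(2t+u-3v)w_2.
\]

We claim that $\max\{f_1,f_2\}>0$. If $w_1>0$, this follows from $2t+u-3v>0$ and the identity
\[
(2t+u-3v)f_1(w)+uf_2(w)=q(t)\,w_1>0.
\]
If $w_1\le0$, then $w_2<0$ and $f_1(w)\ge|w_2|(u+v-t)>0$. By compactness, $\max\{f_1,f_2\}$ is bounded below by a positive constant, even if $w$ depends on $n$. We use the attack corresponding to the larger of the two.

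\emph{First attack.} Fix $i\in C_1$ and $j\in C_2$. With high probability their profiles in $G$ are $\bar d_1+o(1)$ and $\bar d_2+o(1)$. Inside $C_2\setminus\{j\}$, add a fixed graph with all degrees $\rho'\log n+O(1)$. Inside $C_1\setminus\{i\}$, mark each edge independently with probability $2\rho'/\alpha_1$, and delete the marked edges, except those at vertices with more than $\rho\log n$ marks. With high probability there are $o(n)$ such vertices, and they meet $o(n\log n)$ edges. Finally, add $\lfloor\rho'\log n\rfloor$ edges from $i$ to $C_2\setminus\{j\}$, and delete as many edges from $j$ to $C_2$. The deletion is possible because $\rho'<\alpha_2/2$. The result is a $(\rho,0)$-corruption.

Up to $o(n\log n)$, the communities $C_1$ and $C_2$ now contain $(\alpha_1/8-\rho'/4)n\log n$ and $(\alpha_2/8+\rho'/4)n\log n$ edges. Since $t>u-v$, the better planted labeling gives weight $w_1$ to $C_2$. Exchanging $i$ and $j$ changes the count on that side by $((t-v)/2+o(1))\log n$, and on the other side by $(-u/2+o(1))\log n$. The objective therefore increases by $(f_1(w)/2+o(1))\log n$.

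\emph{Second attack.} Split each $C_a$ into fixed halves $V_{a1}$ and $V_{a2}$, rounding so that the labeling $\tau$ equal to $b$ on $V_{1b}\cup V_{2b}$ is admissible. For $b=1,2$, add a fixed bipartite graph between $V_{1b}$ and $V_{2b}$ with all degrees $\rho'\log n+O(1)$. The counts inside $C_1$ and $C_2$ are unchanged. With high probability, the better planted labeling has value $((w_1\alpha_1+w_2\alpha_2)/8+o(1))n\log n$, and each side of $\tau$ contains
\[
\Big(\frac{\alpha_1+\alpha_2+2\beta}{32}+\frac{\rho'}4+o(1)\Big)n\log n
\]
edges. So $\tau$ exceeds the better planted labeling by $(f_2(w)/32+o(1))n\log n$.

(b) Let $\K_1'$ be the mirror image of $\K_1$. The center of $\K_1$ is at distance $(u+v)/2$ from that of $\K_2$ and at distance $u$ from that of $\K_1'$. By \eqref{eq:radius}, after scaling by a large constant,
\begin{equation}\label{eq:scaled}
\dist(\K_1,\K_2)\ge u/2\qquad\text{and}\qquad\dist(\K_1,\K_1')\ge u/2.
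\end{equation}
For $(7s,3s,2s)$ it suffices that $2+2\sqrt{4.5s}+2\sqrt{2.5s}\le s/2$, which holds for $s\ge250$. If $v>u/2$, then \eqref{eq:radius} also gives $\mu_1,\mu_2\ge u/4$ at a large scale, and \eqref{eq:two} gives $\rho^\star=u/4$.

Let $\rho<u/4$, choose $\eta>0$ with $2\rho+7\eta<u/2$, and take $\gamma$ as in the proof of Theorem \ref{thm:threshold}(a). Compute $\mathcal L$ by Lemma \ref{lem:select}. From each member, run the refinement of that proof using only the matrix $Q$. Output any result that is admissible, is within $\gamma n$ of its starting point, and in which every vertex fits its own label. The run that starts near $\sigma$ ends at $\sigma$ and qualifies.

Let $\tau$ be any qualifying result. Either $\tau$ or its label exchange is within $2\gamma n$ of $\sigma$. Call this labeling $\tau'$, and let $M$ be the set where it differs from $\sigma$. Both are admissible, so half of $M$ lies in $C_1$. If $M\neq\emptyset$, Lemma \ref{lem:typical}(iii) gives $i\in M\cap C_1$ with $G(\{i\},M)\le\eta\log n$. By \eqref{eq:stable}, $d_i^{A,\tau'}$ is within $\rho+3\eta$ of $\K_1$. Since $i$ fits its label under $\tau$, the same profile is within $\rho+4\eta$ of $\K_2$ or of $\K_1'$. This contradicts \eqref{eq:scaled}, so $\tau'=\sigma$.
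\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
By \eqref{eq:two}, we have $\rho<\mu:=\mu_1=\mu_2$ and $2\rho<u/2$. Let $g_i=\sum_j\sigma_i\sigma_jG_{ij}$, and fix a small $\eta>0$. With high probability, $g_i\ge(\mu-\eta)\log n$ for all $i$ by Lemma \ref{lem:typical}(ii), and $g_i\ge(u/2-\eta)\log n$ for all but $o(n)$ vertices by the inequalities of Chebyshev and Markov. Let $I=[n]\setminus O$, and let $T$ be the set of inliers satisfying the second bound.

Write a feasible $X$ as $X_{ij}=\sigma_i\sigma_j\langle y_i,y_j\rangle$ with unit vectors $y_i$. The constraints imply that $D_{ij}=\|y_i-y_j\|_2^2/2$ satisfies the triangle inequality. For $\ell\in T$, replacing $y_i$ by $y_\ell$ for every $i\in I$ gives another feasible point. Let $X'$ be the average of these points over $\ell\in T$. We show that $X'$ has a strictly larger objective unless all $y_i$ with $i\in I$ are equal.

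Let $z_i=y_i-|T|^{-1}\sum_{\ell\in T}y_\ell$, let $\nu=|T|^{-1}\sum_{\ell\in T}\|z_\ell\|_2^2$, and put
\[
D_i=\frac1{|T|}\sum_{\ell\in T}D_{i\ell}=\frac{\|z_i\|_2^2+\nu}2.
\]
For $i,j\in I$, we have $X'_{ij}-X_{ij}=\sigma_i\sigma_jD_{ij}$ and $D_{ij}\le D_i+D_j$. For $i\in I$ and $j\in O$, we have $|X'_{ij}-X_{ij}|\le D_i$. Entries within $O$ do not change. Writing $S_{ij}=\sigma_i\sigma_j(G_{ij}-\lambda)$, we obtain
\begin{equation}\label{eq:compare}
\langle A-\lambda\mathbf J,X'-X\rangle\ge\sum_{i,j\in I}S_{ij}D_{ij}-\sum_{i\in I}h_i\big(\|z_i\|_2^2+\nu\big),
\end{equation}
where $h_i=\sum_{j\in I}|A_{ij}-G_{ij}|+\sum_{j\in O}A_{ij}+\lambda|O|$. Next,
\[
\sum_{i,j\in I}S_{ij}D_{ij}=\sum_{i\in I}\|z_i\|_2^2\sum_{j\in I}S_{ij}-\sum_{i,j\in I}S_{ij}\langle z_i,z_j\rangle.
\]
By Lemma \ref{lem:typical}(i), $S$ is within $O(\sqrt{\log n})$ of $\frac{u\log n}{2n}\mathbf J$ in operator norm. Also $\sum_{i\in I}z_i=\sum_{i\in I\setminus T}z_i$, and $|I\setminus T|=o(n)$. By Cauchy--Schwarz, the last sum in the display is $o(\log n)\sum_{i\in I}\|z_i\|_2^2$.

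Since $\sum_j\sigma_j=0$, we have $\sum_{j\in I}S_{ij}\ge g_i-\sum_{j\in O}G_{ij}-\lambda|O|$. Using \eqref{eq:budget} and $\lambda|O|=O(\delta\log n)$, the right side of \eqref{eq:compare} is at least
\[
\sum_{i\in I}\big(g_i-(\rho+O(\delta)+o(1))\log n\big)\|z_i\|_2^2-(\rho+O(\delta)+o(1))\log n\sum_{i\in T}\|z_i\|_2^2.
\]
Up to $(O(\eta+\delta)+o(1))\log n$, the coefficient of $\|z_i\|_2^2$ is at least $(\mu-\rho)\log n$ for $i\in I\setminus T$ and at least $(u/2-2\rho)\log n$ for $i\in T$. All coefficients are positive when $\eta$ and $\delta$ are small. An optimal $X$ therefore has $z_i=0$ for every $i\in I$.
\end{proof}

\subsection{Proof of the Helper Lemma}

\begin{proof}[Proof of Lemma \ref{lem:flow}]
The columns of $B^\top$ lie in the range of $L$, so $LF=B^\top$. The vector $f=F_x-F_y=BL^\dagger(\one_x-\one_y)$ satisfies $B^\top f=\one_x-\one_y$. It is the unit electrical flow between $x$ and $y$.

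For an edge $e$, we have $f_e=p(x)-p(y)$, where $p=L^\dagger(\one_{e^+}-\one_{e^-})$ is harmonic away from $e^+$ and $e^-$. By the maximum principle,
\[
|f_e|\le p(e^+)-p(e^-)=(BL^\dagger B^\top)_{ee}=\frac{|V_H|-1}{|E_H|}<\frac2r\le\frac23.
\]
The second equality holds because $BL^\dagger B^\top$ is a projection of rank $|V_H|-1$ whose diagonal is constant, by edge-transitivity.

Since $f$ is a gradient, it contains no directed cycle. It is thus a convex combination of simple paths between $x$ and $y$ that follow its direction, and $\|f\|_1$ is their mean length. Two distinct such paths of length less than $g/2$ would create a cycle of length less than $g$, so there is at most one. Its weight is at most $2/3$ by the bound on $|f_e|$. Hence $\|f\|_1\ge\frac13\cdot\frac g2$.
\end{proof}

\section{Discussion}\label{sec:discussion}

In the uncorrupted SBM, the likelihood of a labeling is determined by its block counts, so it is natural to design relaxations around them. Theorem \ref{thm:gap} shows that these counts can lose the planted partition long before the graph does. Block counts average over the vertices of a class, and the adversary exploits cancellations in that average. The test \eqref{eq:test} avoids the cancellations by examining each overlap class separately. For $r=3$, our construction gives a gap of order at least $\log k$. We do not know the largest possible gap for $k$ communities.

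Asymmetry also affects the threshold itself. As the parameters are scaled up, \eqref{eq:radius} and \eqref{eq:two} give
\[
\frac{\rho^\star}u\ \longrightarrow\ \min\Big\{\frac14,\ \max\Big\{\frac{1-v/u}4,\ \frac v{2u}\Big\}\Big\}.
\]
This limit falls from $1/4$ to $1/6$ as $v/u$ grows from $0$ to $1/3$, and returns to $1/4$ at $v/u=1/2$. Making the sparser community denser can therefore reduce robustness, because it lets the adversary exchange the roles of the two communities.

Our results have three main limitations. First, Theorem \ref{thm:threshold}(b) uses outliers, and the threshold without them can be strictly larger. For $(7s,3s,2s)$ with $s\ge250$, formula \eqref{eq:two} gives $\rho^\star=s$, while Theorem \ref{thm:two}(b) reaches $5s/4$. We have not determined the threshold for $m=0$. Second, the algorithm needs the model parameters, and its lists, although of constant length, are far too long for practical use. Third, the negative results apply only within Definition \ref{def:relax}. They do not cover rounding or refining the solution of an SDP, nor programs whose constraints use the graph to exclude labelings, as in \cite{BMR,LM}. Indeed, our own algorithm solves SDPs inside the Alon--Naor step. It would be interesting to find one natural SDP with graph-dependent constraints that attains $\rho^\star$ for every model.

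\end{document}
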